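# Optimal Latent State Size for World Models in Offline Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent world models allow a team of agents to be trained and evaluated offline without access to the global state. A recent regret guarantee for such models assumes a predictively sufficient latent state, and is informative only when the multi-agent posterior information loss (MPIL) is very small. These requirements can force the latent state to be arbitrarily large. We ask how many latent bits are needed to predict, within $\epsilon$, the return of every team that the data cover and whose agents have $m$ bits of memory each. Let $\kappa$ be the product of the MPIL of a given model, the concentrability coefficient and the horizon. For deterministic teams, the worst-case answer is $\Theta(\kappa m/\epsilon)$ bits, up to additive terms of the order of $m$, the given model's size and a logarithm. For stochastic teams of fixed size and non-negligible MPIL, it is $\tilde\Theta(\kappa m/\epsilon^2)$. Neither upper bound assumes latent sufficiency or involves the number of states or observations. Thus an MPIL too large to bound regret still bounds the latent size at which small regret is attainable.

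## 1 Introduction

In offline multi-agent reinforcement learning (MARL), a team is trained from logged interactions alone. When the logs contain only local observations, a world model with a latent global state can stand in for the environment, both to train policies and to estimate their performance before deployment. One of the first design decisions is how large that latent state should be.

Xiong et al. [1], extending Fellows et al. [2], bound the normalized regret of this approach by $2\sqrt{1-e^{-\kappa}}$. Here $\kappa=C\mathcal I/(1-\gamma)$, where $\mathcal I$ is the MPIL and $C$ is a concentrability coefficient. The bound assumes that the latent state is predictively sufficient. It is also vacuous once $\kappa\ge\ln(4/3)$, which for $\gamma=0.99$ and $C=1$ means an MPIL of 0.003 nats per step. Meeting these requirements can take an arbitrarily large latent state. Agents, however, often retain little of what they see, so much of that latent state may be irrelevant to them.

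We therefore ask how large the latent state must be *relative to the memory of the agents*. We start from any world model, however poor, in an arbitrary environment. We show that about $\kappa m/\epsilon$ latent bits suffice to predict the returns of all covered deterministic teams within $\epsilon$. Here $m$ is the memory of one agent, not of the whole team. For a fixed number of agents with stochastic actions, about $\kappa m/\epsilon^2$ bits suffice.

Both rates are optimal among all latent world models, so randomized actions change the exponent of $\epsilon$. Our results concern what a latent state can represent over a finite horizon. The constructions use the true environment and are not efficient learning algorithms.

## 2 Preliminaries

There are $n$ agents and $H$ steps. At step $t$, the agents choose a joint action $a_t\in A=\prod_iA_i$, earn a reward $r_t\in[0,1]$, and receive local observations $z_{i,t}\in Z_i$. All sets, including the set of rewards, are finite. The value $J^\pi$ of a joint policy is the expectation of $\sum_tw_tr_t$, where $w_t\ge0$ and $\sum_tw_t=1$. Discounting corresponds to $w_t\propto\gamma^t$. We write $\log$ for $\log_2$ and measure divergences in nats.

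A *latent world model* has a finite latent set $S$, an initial latent state, and kernels

$$Q_t(s',r,z\mid s,a)=T_t(s',r\mid s,a)\prod_{i=1}^nO_{i,t}(z_i\mid s').$$

Its *size* is $\log|S|$. The observation heads in [1] read $(s,a)$ instead. Such a model takes our form with latent state $(s,a,s')$ and size $2\log|S|+\log|A|$.

We are given a posterior over models $Q_\theta$ of size $b_0$, and an encoder that labels each true history with a latent state $s_t\in S$. An *outcome* is $y_t=(s_t,r_t,z_t)$ and a *history* is $x=(a_1,y_1,\dots,y_{t-1},a_t)$. The true environment $P$ assigns an arbitrary law $P_x$ to the next outcome. For a data distribution $\nu$ on histories, define

$$\mathcal I=\mathbb E_\theta\sum_x\nu(x)D_{\rm KL}(P_x\|Q_{\theta,x}),\qquad Q_{\theta,x}=Q_{\theta,t}(\cdot\mid s_{t-1},a_t).$$

This is the posterior-averaged negative log-likelihood minus the true conditional entropy. Under the sufficiency and factorization assumption of [1], which we do not make, it equals their MPIL. We assume $\mathcal I<\infty$ and fix a *base model* $Q=Q_\theta$ whose loss is at most $\mathcal I$.

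An *$m$-bit controller* (cf. [3]) gives each agent a node $q_i\in[N]$, where $N=2^m\ge2$, starting at node 1. Agent $i$ draws $a_{i,t}\sim\alpha_{i,t}(\cdot\mid q_{i,t-1})$ and moves to $q_{i,t}=\delta_{i,t}(q_{i,t-1},a_{i,t},z_{i,t})$. The maps $\delta_{i,t}$ are unrestricted. The controller is *deterministic* if every $\alpha_{i,t}(\cdot\mid q)$ is a point mass.

Let $P(x)$ and $\pi(x)$ be the products of the outcome probabilities and of the action probabilities along $x$. A policy is *covered* if its occupancy measure is at most $C\nu$, that is, if

$$P(x)\pi(x)\le CH\,\nu(x)\quad\text{for all }x.\tag{1}$$

Let $\Pi^{\rm sto}$ be the set of covered $m$-bit controllers, and let $\Pi^{\rm det}$ contain the deterministic ones. A model $Q'$ is *$\epsilon$-accurate* for $\Pi$ if $|J^\pi(Q')-J^\pi(P)|\le\epsilon$ for all $\pi\in\Pi$. Throughout, $0<\epsilon\le1/2$ and

$$\kappa=CH\mathcal I,\qquad\lambda=\log\frac{nH\log(2|A|)}{\epsilon}.$$

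In this notation, the argument of [1] gives, for every covered policy,

$$|J^\pi(Q)-J^\pi(P)|\le\sqrt{1-e^{-\kappa}}.\tag{2}$$

## 3 Related Work

Our accuracy requirement is an approximate form of value equivalence [4, 5], imposed at the initial state. Approximate information states [6] bound the value error by the prediction error of a compressed history, and so need accurate prediction, as (2) does. Kutay et al. [7] study the memory needed by a controller, not by a model. The closest general size bound comes from the trajectory trees of Kearns, Mansour and Ng [8], where $O(\log|\Pi|/\epsilon^2)$ sampled trees evaluate a whole policy class. For our controllers $\log|\Pi|$ can be linear in $|Z_i|$, so indexing the trees costs as many bits as an entire observation. Short-window predictors [9] also store entire observations.

Simulating a distribution against a class of tests is the subject of dense model and regularity theorems [10, 11]. Their boosting proofs have been applied to next-token prediction [12, 13], where there are no actions or coverage constraints. A dependence of order (entropy deficit)$/\epsilon$ appears in the density approximations of Lee, Raghavendra and Steurer [14] and in cryptographic presampling [15]. Proposition 4.1 is a relative-entropy version of presampling, and it borrows the idea of conditioning on repeated successes from Guo et al. [16]. Our stochastic construction runs one online learner per history, as in [17], with Cutkosky's clipping [18]. Our lower bounds build on the inner-product extractor [19] and on random access codes [20].

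We use these tools to relate latent size to MPIL, coverage and agent memory. We know of no earlier bound for general controlled environments that is independent of the state and observation spaces, nor of an earlier separation in latent size between deterministic and stochastic policies.

## 4 Methodology

Both constructions modify the base model using a few *test controllers*. For deterministic teams, we condition the model on the tests doing well or badly. For stochastic teams, we correct the model one test at a time.

### 4.1 Trajectory Trees

A *tree* $\omega$ assigns an outcome to each action word $u\in A\cup\dots\cup A^H$. An environment induces a law on trees by drawing the outcome at each word independently, given the outcomes at its proper prefixes. Let $\mathbb Q$ be the law induced by $Q$. A deterministic controller traces one path of $\omega$ and collects a return $G_\pi(\omega)\in[0,1]$, whose mean is its value. Every law on trees defines a causal environment, so $\mathbb Q$ can be reweighted freely.

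### 4.2 Conditioning the World Model

For a tuple $\mathbf f=(f_1,\dots,f_k)$ of positive functions, let $\mathbb Q_{\mathbf f}$ be the probability measure proportional to $\mathbb Q\prod_jf_j$.

**Proposition 4.1.** *Let $\mathbb P,\mathbb Q$ be laws on a finite set, let $\mathcal F$ be a finite nonempty family of functions into $[1/2,1]$, and let $k\ge1$. Some mixture $\bar{\mathbb Q}$ of the measures $\mathbb Q_{\mathbf f}$, $\mathbf f\in\mathcal F^k$, satisfies*

$$\mathbb E_{\bar{\mathbb Q}}f\ \ge\ \mathbb E_{\mathbb P}f-\frac{D_{\rm KL}(\mathbb P\|\mathbb Q)}k\qquad\text{for all }f\in\mathcal F.$$

Appendix A.2.1 gives the proof. We apply the proposition to the functions $(1+G_\pi)/2$ and $(2-G_\pi)/2$. Once the node sequences of the $k$ tests are fixed, each agent's observation is constrained separately, so the heads remain factorized. We then keep a random sample of these conditioned models. Because the sampling error can be controlled agent by agent, the latent size depends on $m$ and not on $nm$.

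### 4.3 Refinement for Stochastic Teams

A covered stochastic controller can spread over exponentially many branches, so $\kappa$ no longer bounds the divergence between tree laws. Instead, we repeatedly find a controller whose value is mispredicted and tilt each one-step kernel by its value function. The latent state records the nodes and rounded likelihoods of the controllers found so far, and is updated recurrently from the joint history. Algorithm 1 in the Appendix gives the procedure.

## 5 Regret Analysis

Suppose $Q'$ is $\epsilon$-accurate for $\Pi$. Then a policy that is optimal over $\Pi$ in $Q'$ has true regret at most $2\epsilon$ relative to $\Pi$. Moreover, $Q'$ predicts the regret of every policy in $\Pi$ within $2\epsilon$, which is what offline policy assessment requires. We bound the size needed for accuracy, since low regret alone could come from a model that merely rewards one good policy.

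### 5.1 Latent Size for Deterministic Teams

**Theorem 5.1.** *For every environment and base model, some latent world model is $\epsilon$-accurate for $\Pi^{\rm det}$ and has size*

$$O\!\left(\frac{\kappa m}{\epsilon}+b_0+m+\lambda\right).$$

Appendix A.2.2 gives the proof. The theorem holds for every finite $\kappa$, including values at which the regret bound of [1] is vacuous. Apart from its effect on $\kappa$ and $b_0$, the number of agents enters only through an additive logarithm.

### 5.2 Latent Size for Stochastic Teams

**Theorem 5.2.** *For every environment and base model, some latent world model is $\epsilon$-accurate for $\Pi^{\rm sto}$ and has size*

$$O\!\left(\Big(\frac{\kappa}{\epsilon^2}+\frac{CH}{\epsilon}\Big)(nm+\lambda)+b_0+\log|A|\right).$$

Appendix A.2.3 gives the proof. The term $CH/\epsilon$ is at most $\kappa/\epsilon^2$ whenever $\mathcal I\ge\epsilon$. The data may come from a centralized behavior policy with unlimited memory.

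### 5.3 Matching Lower Bounds

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\epsilon\le1/48$ and $C\ge2$. In each case below, there is an instance with $H=3$, $b_0\le1$, data generated by a behavior policy, and $\kappa\le\kappa_0$, for which the stated bound holds.*

*(a) If $\kappa_0\ge67\epsilon$, every model that is $\epsilon$-accurate for $\Pi^{\rm det}$ has size at least $c\,\kappa_0m/\epsilon$.*

*(b) If $\kappa_0\ge2$, every model that is $\epsilon$-accurate for $\Pi^{\rm sto}$ has size at least $c\,\kappa_0m/\epsilon^2$.*

Appendix A.2.4 gives the proof. The instances use one active agent, and the competing model may have arbitrary transitions, rewards and heads. The leading term of Theorem 5.1 is therefore optimal in $C$, $\mathcal I$, $m$ and $\epsilon$ simultaneously. For fixed $n$, $\kappa\ge2$ and $\mathcal I\ge\epsilon$, the leading term of Theorem 5.2 is optimal up to a factor $O(1+\lambda/m)$.

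These instances also show that driving MPIL down can be arbitrarily wasteful. Build instance (a) for memory $m'$, with $\epsilon=1/48$ and $\kappa_0=2$. Any model for which (2) certifies error $1/48$ is accurate for covered controllers of every memory size, so it needs $\Omega(m')$ bits. For $m$-bit deterministic teams, Theorem 5.1 reaches the same accuracy with $O(m)$ bits, however large $m'$ is.

Condition (1) measures coverage on histories, whereas [1] measures it on latent–action pairs. Without latent sufficiency, the weaker condition is not enough.

**Proposition 5.4.** *For each $H\ge3$, there is an instance with $b_0=0$ and $H\mathcal I=\ln2$ in which every policy has concentrability at most 2 on latent–action pairs. Yet every model that is $1/48$-accurate for all deterministic one-bit controllers has size $\Omega(2^H)$.*

Appendix A.2.5 gives the proof.

## 6 Conclusion

A latent global state can evaluate a team accurately without being predictively sufficient. Its worst-case size is, to leading order, the memory of one agent times $\kappa/\epsilon$ for deterministic teams. For stochastic teams of fixed size, in the regime of Section 5.3, the factor is $\kappa/\epsilon^2$ up to a logarithm.

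Two questions remain open. We do not know whether the factor $n$ in Theorem 5.2 is necessary, or when models of these sizes can be learned efficiently from finite data.

### AI use statement

This paper, including its proofs, was written by an AI system. The proofs have not been refereed or machine-checked.

### Reproducibility statement

The paper reports no experiments. All results are proved in the Appendix.

## References

[1] X. Xiong, L. Liu, Y. Li, J. Foerster. Bayesian offline multi-agent reinforcement learning with latent world models. arXiv:2610.39576, 2026.

[2] M. Fellows, C. Wibault, U. Berdica, J. Forkel, M. Osborne, J. Foerster. Fully offline reinforcement learning. arXiv:2505.22442.

[3] D. Bernstein, C. Amato, E. Hansen, S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. *JAIR*, 2009.

[4] C. Grimm, A. Barreto, S. Singh, D. Silver. The value equivalence principle for model-based reinforcement learning. *NeurIPS*, 2020.

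[5] C. Grimm, A. Barreto, G. Farquhar, D. Silver, S. Singh. Proper value equivalence. *NeurIPS*, 2021.

[6] J. Subramanian, A. Sinha, R. Seraj, A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *JMLR*, 2022.

[7] E. Kutay, A. Eryilmaz, N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

[8] M. Kearns, Y. Mansour, A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NIPS*, 1999.

[9] V. Sharan, S. Kakade, P. Liang, G. Valiant. Prediction with a short memory. *STOC*, 2018.

[10] O. Reingold, L. Trevisan, M. Tulsiani, S. Vadhan. Dense subsets of pseudorandom sets. *FOCS*, 2008.

[11] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[12] D. Alvarez-Melis, V. Garg, A. Kalai. Are GANs overkill for NLP? *NeurIPS*, 2022.

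[13] X. Cao, S. Vempala. Provable long-range benefits of next-token prediction. Preprint, 2025.

[14] J. Lee, P. Raghavendra, D. Steurer. Lower bounds on the size of semidefinite programming relaxations. *STOC*, 2015.

[15] S. Coretti, Y. Dodis, S. Guo, J. Steinberger. Random oracles and non-uniformity. *EUROCRYPT*, 2018.

[16] S. Guo, Q. Li, Q. Liu, J. Zhang. Unifying presampling via concentration bounds. *TCC*, 2021.

[17] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

[18] A. Cutkosky. Artificial constraints and hints for unbounded online learning. *COLT*, 2019.

[19] B. Chor, O. Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM J. Comput.*, 1988.

[20] A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *JACM*, 2002.

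## A Appendix

### A.1 Algorithm

Set $\beta=\epsilon/8$ and $\zeta=\epsilon/(8H^2)$. For a controller $\pi$, replace each one-step joint-action probability by zero if it is below $\zeta/|A|$. Otherwise, round it down to an integer power of $e^{-\zeta}$. Let $\hat\pi(x)$ be the product of the rounded probabilities along $x$.

**Algorithm 1 (refinement for stochastic teams).** Start with $\Gamma_0(x,y)=0$ and $\bar p_0(x)=0$. For $j=1,2,\dots$:

1. Put $\tau_j(x)=\bar p_{j-1}(x)/\beta$ and $K_{j,x}(y)\propto Q_x(y)\exp\big(\Gamma_{j-1}(x,y)/\tau_j(x)\big)$. If $\tau_j(x)=0$, put $K_{j,x}=Q_x$.
2. If $K_j$ is $\epsilon$-accurate for $\Pi^{\rm sto}$, return it. Otherwise choose $\pi_j\in\Pi^{\rm sto}$ with error greater than $\epsilon$. If $K_j$ overestimates its value, score each reward $r$ as $1-r$ in this round.
3. For $x$ at step $t$, let $V_j(x,y)$ be the expected return from steps $t,\dots,H$ under $(K_j,\pi_j)$, when step $t$ has outcome $y$. Put $g_j=V_j-\beta V_j^2$.
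4. Put $p_j=\hat\pi_j$, $\tilde p_j=\min(p_j,\bar p_{j-1})$, $\bar p_j=\max(p_j,\bar p_{j-1})$ and $\Gamma_j=\Gamma_{j-1}+\tilde p_jg_j$.

### A.2 Proof

#### A.2.1 Proof of Proposition 4.1

By the minimax theorem for finite games, it suffices to find a suitable mixture for each fixed $f$ in the convex hull of $\mathcal F$. Let $M_j=\mathbb E_{\mathbb Q}f^j$ and $a=M_{k+1}^{1/(k+1)}$. Expanding $f^k$ shows that $\mathbb Qf^k/M_k$ is a mixture of the measures $\mathbb Q_{\mathbf f}$. Under this mixture, $f$ has mean $M_{k+1}/M_k\ge a$, because $M_k\le a^k$.

The function $\psi(v)=\exp(kv^{1/(k+1)})$ is concave on $(0,1]$, since $\psi'>0$ and

$$(\ln\psi')'(v)=\frac k{k+1}\cdot\frac{v^{1/(k+1)}-1}v\le0.$$

Jensen's inequality gives $\mathbb E_{\mathbb Q}e^{kf}=\mathbb E_{\mathbb Q}\psi(f^{k+1})\le e^{ka}$. By the Donsker–Varadhan inequality,

$$k\,\mathbb E_{\mathbb P}f\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^{kf}\le D_{\rm KL}(\mathbb P\|\mathbb Q)+ka.\qquad\blacksquare$$

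#### A.2.2 Proof of Theorem 5.1

We may assume that $\Pi^{\rm det}$ is nonempty. Let $k=\max(1,\lceil4\kappa/\epsilon\rceil)$.

**Step 1: an accurate law on trees.** Let $\mathcal X$ be the set of histories $x$ with $P(x)>0$ and $\pi(x)=1$ for some $\pi\in\Pi^{\rm det}$. It is closed under prefixes, and (1) gives $P(x)\le CH\nu(x)$ on $\mathcal X$.

Let $\mathbb P$ be the tree law of the environment that uses $P_x$ on $\mathcal X$ and $Q_x$ elsewhere. Controllers in $\Pi^{\rm det}$ never leave $\mathcal X$, so $\mathbb E_{\mathbb P}G_\pi=J^\pi(P)$. The chain rule gives

$$D_{\rm KL}(\mathbb P\|\mathbb Q)=\sum_{x\in\mathcal X}P(x)D_{\rm KL}(P_x\|Q_x)\le\kappa.$$

Apply Proposition 4.1 with $\mathcal F=\{(1+G_\pi)/2,\ (2-G_\pi)/2:\pi\in\Pi^{\rm det}\}$. The resulting mixture satisfies

$$|\mathbb E_{\bar{\mathbb Q}}G_\pi-J^\pi(P)|\le2\kappa/k\le\epsilon/2\qquad(\pi\in\Pi^{\rm det}).\tag{3}$$

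**Step 2: decomposition into small models.** Draw $\mathbf f$ from the mixing law and $\omega\sim\mathbb Q_{\mathbf f}$. Run the $k$ controllers underlying $\mathbf f$ on $\omega$. The *script* $\sigma$ records $\mathbf f$ and all nodes, latent states and rewards in these runs. It determines the word $u_t^j$ played by run $j$ up to step $t$. These words form a prefix-closed set $\mathcal U$.

For $u\in\mathcal U$, let $(s_u,r_u)$ be the recorded values. Let $B_{i,u}$ be the set of observations that send agent $i$ to its recorded next node in every run visiting $u$. Given $\mathbf f$, induction on $t$ shows that a tree has script $\sigma$ exactly when

$$(s,r)(u)=(s_u,r_u)\quad\text{and}\quad z_i(u)\in B_{i,u}\qquad\text{for all }u\in\mathcal U\text{ and all }i.$$

The product $\prod_jf_j$ is constant on this event. Hence the law of $\omega$ given $\sigma$ is $\mathbb Q$ conditioned on the event. At words in $\mathcal U$, conditioning fixes $(s,r)$ and restricts each head to $B_{i,u}$. The kernels at other words are unchanged, because $\mathcal U$ is prefix-closed.

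This is the tree law of a latent world model $Q^\sigma$ on $[k]\sqcup S$. While the word played so far lies in $\mathcal U$, the latent state is the least $j$ for which that word equals $u_t^j$. On leaving $\mathcal U$, the model follows $Q$ from the last recorded latent state. Write $\mu^\sigma_{i,t,l}$ for its heads. For $l\in S$, this is $O_{i,t}(\cdot\mid l)$. For $l\in[k]$, it is $O_{i,t}(\cdot\mid s_u)$ conditioned on $B_{i,u}$, where $u=u^l_t$. By construction,

$$\mathbb E_\sigma J^\pi(Q^\sigma)=\mathbb E_{\bar{\mathbb Q}}G_\pi.\tag{4}$$

**Step 3: a second-moment bound for each head.** Fix $(i,t)$. Put $\bar O=|S|^{-1}\sum_sO_{i,t}(\cdot\mid s)$ and $e(\mu)=\sum_z\mu(z)^2/\bar O(z)$, summing over the support of $\bar O$. A base head has $e\le|S|$. A head conditioned on $B$ has $e\le|S|/O_{i,t}(B\mid s)$.

Fix $\mathbf f$ and $j$, and draw $\omega\sim\mathbb Q$. Condition on all outcomes at depths less than $t$ and all latent states at depth $t$. This determines $u=u^j_t$, the state $s_u$, and a partition of $Z_i$ into at most $N^k$ cells according to the next nodes of the runs visiting $u$. The set $B_{i,u}$ is the cell containing $z_i(u)\sim O_{i,t}(\cdot\mid s_u)$. Hence $1/O_{i,t}(B_{i,u}\mid s_u)$ has mean at most $N^k$. Since $\mathbb Q_{\mathbf f}\le2^k\mathbb Q$,

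$$\mathbb E_\sigma\,e(\mu^\sigma_{i,t,l})\le L:=|S|(2N)^k\qquad\text{for every }l.\tag{5}$$

**Step 4: covering the controllers.** Draw independent scripts $\sigma_1,\dots,\sigma_M$. Put $\bar k=k+|S|$ and $\eta=\epsilon/(24nH\bar kN^2)$. For fixed $(i,t)$, define

$$\Psi:L^2(\bar O)\to\mathbb R^{M\bar k},\qquad\Psi g=\big(\mu^{\sigma_v}_{i,t,l}(g)\big)_{v,l},$$

with the root-mean-square norm on the target. Its squared Hilbert–Schmidt norm $L_{i,t}$ is the average of $e(\mu^{\sigma_v}_{i,t,l})$ over $(v,l)$. By (5), $\mathbb EL_{i,t}\le L$.

At most $L_{i,t}/\eta^2$ singular values of $\Psi$ exceed $\eta$. Project the vectors $\Psi\mathbf 1_D$, for $D\subseteq Z_i$, onto the corresponding left singular directions. The projections lie in the unit ball, which is covered by at most $(3/\eta)^{L_{i,t}/\eta^2}$ balls of radius $\eta$. Assign each $D$ to a ball containing its projection. If $D$ and $D'$ share a ball, then

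$$\|\Psi(\mathbf 1_D-\mathbf 1_{D'})\|\le2\eta+\eta\|\mathbf 1_D-\mathbf 1_{D'}\|_{L^2(\bar O)}\le3\eta.\tag{6}$$

A deterministic controller is specified by its action maps and by the sets $D_{i,t,q,q'}$ of observations that move node $q$ to node $q'$. Call two controllers equivalent if their action maps agree and all corresponding sets share a ball. The number $\mathcal N$ of classes satisfies

$$\mathbb E\ln(2\mathcal N)\le\Delta:=\ln2+NH\ln|A|+nHN^2L\eta^{-2}\ln(3/\eta).$$

Couple two equivalent controllers in $Q^\sigma$. While their nodes agree, keep their actions, latent states and rewards equal, and couple their next nodes maximally. The probability that they ever separate, and hence the difference of their values, is at most

$$\sum_{i,t,l,q,q'}\big|\mu^\sigma_{i,t,l}(D_{i,t,q,q'})-\mu^\sigma_{i,t,l}(D'_{i,t,q,q'})\big|.$$

By (6) and Cauchy–Schwarz, the average of this sum over the sampled scripts is at most $3nH\bar kN^2\eta=\epsilon/8$.

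**Step 5: the final model.** Symmetrization, followed by Massart's finite-class lemma for one representative of each class, gives

$$\mathbb E\sup_\pi\Big|\frac1M\sum_vJ^\pi(Q^{\sigma_v})-\mathbb E_\sigma J^\pi(Q^\sigma)\Big|\le2\cdot\frac\epsilon8+2\,\mathbb E\sqrt{\frac{2\ln(2\mathcal N)}M}\le\frac\epsilon4+2\sqrt{\frac{2\Delta}M}.$$

For $M=\lceil128\Delta/\epsilon^2\rceil$, the right side is at most $\epsilon/2$. Fix a sample whose deviation is at most $\epsilon/2$. Let $Q'$ choose $v$ uniformly in its first transition and run $Q^{\sigma_v}$. By (3) and (4), $Q'$ is $\epsilon$-accurate. It has at most $M\bar k+1$ latent states, so its size is at most

$$k(m+1)+O(b_0+m+\log k+\lambda).\qquad\blacksquare$$

#### A.2.3 Proof of Theorem 5.2

We analyze Algorithm 1. Write $\langle K,g\rangle=\sum_yK(y)g(y)$, and define

$$B_j(x)=\langle P_x-K_{j,x},\,g_j(x,\cdot)\rangle-\beta\operatorname{Var}_{K_{j,x}}g_j(x,\cdot).$$

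Since $g_j$ takes values in $[0,1]$, we have $B_j\le1$.

**Step 1: each round makes progress.** Fix a completed round and drop the index $j$. Put $d(x)=P(x)\pi(x)$. Along a true trajectory of $\pi$, let $V_t=V(x_t,y_t)$, $u_t=\langle K_{x_t},V(x_t,\cdot)\rangle$ and $u_{H+1}=0$. Then

$$V_t=w_tr_t+\mathbb E[u_{t+1}\mid x_t,y_t].$$

Telescoping gives

$$\sum_xd(x)\langle P_x-K_x,V\rangle=\sum_t\mathbb E[V_t-u_t]=J^\pi(P)-J^\pi(K)>\epsilon.$$

All values lie in $[0,1]$, so Jensen's inequality gives $V_t^2\le2w_t+\mathbb E[u_{t+1}^2\mid x_t,y_t]$. Telescoping again,

$$\sum_xd(x)\big[\langle P_x-K_x,V^2\rangle+\operatorname{Var}_{K_x}V\big]=\sum_t\mathbb E[V_t^2-u_t^2]\le2.$$

The map $v\mapsto v-\beta v^2$ is 1-Lipschitz on $[0,1]$, so $\operatorname{Var}g\le\operatorname{Var}V$. Hence $\sum_xd(x)B(x)>\epsilon-2\beta$.

Rounding removes at most $2\zeta$ of the action probability at each step. Therefore $\sum_xP(x)(\pi(x)-\hat\pi(x))\le2\zeta H^2=\epsilon/4$. Using $B\le1$ and $\hat\pi\le\pi$, we obtain

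$$\sum_xP(x)p_j(x)B_j(x)>\epsilon/2.\tag{7}$$

**Step 2: total progress is bounded.** Suppose $k$ rounds are completed, and fix $x$ with $P(x)\bar p_k(x)>0$. By (1), $\nu(x)>0$, so $D_{\rm KL}(P_x\|Q_x)<\infty$. Define

$$\Phi_\tau(\Gamma)=\max_{K\ll Q_x}\big[\langle K,\Gamma\rangle-\tau D_{\rm KL}(K\|Q_x)\big].$$

This is nonincreasing in $\tau$, and equals $\tau\ln\langle Q_x,e^{\Gamma/\tau}\rangle$ for $\tau>0$.

If $\tau_j>0$, then $\tilde p_j/\tau_j\le\beta$. Using $\tau_{j+1}\ge\tau_j$, and $e^v\le1+v+v^2$ for $|v|\le1$,

$$\Phi_{\tau_{j+1}}(\Gamma_j)-\Phi_{\tau_j}(\Gamma_{j-1})\le\tau_j\ln\langle K_{j,x},e^{\tilde p_jg_j/\tau_j}\rangle\le\tilde p_j\big[\langle K_{j,x},g_j\rangle+\beta\operatorname{Var}_{K_{j,x}}g_j\big].$$

If $\tau_j=0$, then $\tilde p_j=0$ and $\Gamma_j=\Gamma_{j-1}=0$, so the two outer expressions vanish.

Sum over $j$, and take $K=P_x$ in the maximum defining $\Phi_{\tau_{k+1}}(\Gamma_k)$. This yields $\sum_j\tilde p_jB_j\le\bar p_kD_{\rm KL}(P_x\|Q_x)/\beta$. Since $\sum_j(p_j-\tilde p_j)=\bar p_k$ and $B_j\le1$,

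$$\sum_jp_j(x)B_j(x)\le\bar p_k(x)\big(1+D_{\rm KL}(P_x\|Q_x)/\beta\big).$$

Multiply by $P(x)$ and sum over $x$, using $P(x)\bar p_k(x)\le CH\nu(x)$. Together with (7), this gives $k\epsilon/2\le CH+\kappa/\beta$. The algorithm therefore stops after

$$k\le16\kappa/\epsilon^2+2CH/\epsilon$$

completed rounds.

**Step 3: the output is a small latent world model.** Let $\xi^j$ consist of the base latent state, the nodes that $\pi_1,\dots,\pi_{j-1}$ reach when fed the actual actions and observations, and the weights $\hat\pi_1,\dots,\hat\pi_{j-1}$. Its next value $\xi'$ is a function of $(t,\xi,a,s',z)$. We claim that, for some functions $F_{j,t}$,

$$K_{j,x}(y)=Q_x(y)\,F_{j,t}(\xi,a,r,\xi'),\qquad\xi=\xi^j.\tag{8}$$

This holds for $j=1$. Suppose it holds for all $l\le j$. Under $(K_l,\pi_l)$, the law of future rewards depends only on $t$, $\xi^l$ and the nodes of $\pi_l$. Hence $g_l(x,y)$ is a function of $t$, $r$ and the updated value of $\xi^{j+1}$. The weights $p_1(x),\dots,p_j(x)$ are determined by $(t,\xi^{j+1},a)$, and so is the normalizing constant of $K_{j+1,x}$. This proves (8) for $j+1$.

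Given $(\xi,a,r,\xi')$, the consistent joint observations form a product set that does not depend on $r$, because each node reads only its own agent's observation. By (8), $z$ then has the law of the base heads conditioned on this set, which is a product law. Thus the output $K_{k+1}$ is a latent world model with latent state $(\xi,a,\xi')$.

Each weight takes at most $W=2+H(1+\zeta^{-1}\ln(|A|/\zeta))$ values, and $\log W=O(\lambda)$. The size is at most $2b_0+2k(nm+\log W)+\log|A|$. $\blacksquare$

#### A.2.4 Proof of Theorem 5.3

In all our instances, $w_H=1$, the true final reward is $\mathbf 1\{a_H=1\}$, and earlier rewards are zero. Unspecified observations are constant. A controller reads an observation of the wrong format as a fixed default value.

An *opening* is a rule that chooses the first $H-1$ actions without using the observations. For an event $F$ that a controller can decide during the opening, let $\pi_F$ follow the opening and then play $\mathbf 1_F$.

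**Lemma A.1.** *Suppose $Q'$ is $\epsilon$-accurate for $\pi_F$ and for the two policies that follow the same opening and then play 0 or 1. Then, under this opening, $|Q'(F)-P(F)|\le2\epsilon$.*

*Proof.* Let $h_a\in[0,1]$ be the model's expected final reward for action $a$, given its latent state at step $H-1$. The two constant policies give $\mathbb Eh_0\le\epsilon$ and $\mathbb E(1-h_1)\le\epsilon$. Hence

$$J^{\pi_F}(Q')-Q'(F)=\mathbb E[h_0\mathbf 1_{F^c}]-\mathbb E[(1-h_1)\mathbf 1_F]\in[-\epsilon,\epsilon].$$

Finally, $J^{\pi_F}(P)=P(F)$. $\square$

For $h\ge0$, let $\Omega=\{\pm1\}\times\mathbb F_2^h$ and $\chi((\sigma,u),(\tau,v))=\sigma\tau(-1)^{u\cdot v}$.

**Lemma A.2.** *Let $X,Y\in\Omega$ be independent, with divergences $D_X,D_Y$ from the uniform law. Then $|\mathbb E\chi(X,Y)|\le31(D_X+D_Y)/(h+1)$.*

*Proof.* All densities and norms are relative to the uniform law. The kernel $\chi$ has zero row and column sums and operator norm $2^{-h/2}$. If $p,q$ are the two densities, then $\mathbb E\chi=\langle p-1,\chi(q-1)\rangle$.

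Put $\Lambda=e^22^{h/4}$. Split $p-1=p_0+p_1$ with $p_0=(p-1)\mathbf 1\{p\le\Lambda\}$, and split $q-1$ likewise. We have $D_X=\mathbb E\phi(p)$, where $\phi(t)=t\ln t-t+1\ge0$. Moreover, $\phi(t)\ge(t-1)^2/(2\Lambda)$ for $t\le\Lambda$, and $\phi(t)\ge t(\ln\Lambda-1)$ for $t>\Lambda$. Thus

$$\|p_0\|_2^2\le2\Lambda D_X,\qquad\|p_1\|_1\le D_X/(\ln\Lambda-1),$$

and similarly for $q$. Since $\|p_0\|_1\le2$ and $\|q-1\|_1\le2$,

$$|\mathbb E\chi|\le2^{-h/2}\|p_0\|_2\|q_0\|_2+2\|p_1\|_1+2\|q_1\|_1\le\Big(e^22^{-h/4}+\frac2{1+(h\ln2)/4}\Big)(D_X+D_Y).$$

The two terms in parentheses are at most $19/(h+1)$ and $12/(h+1)$. $\square$

**The data.** Both openings below start with action 0. With probability $2/C$, the behavior policy follows the opening and then plays a fair bit. Otherwise it starts with action 1, and on that branch the environment agrees with the base model. Every $\pi_F$ is then covered, and $\kappa$ is twice the trajectory divergence under the opening.

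**Part (a).** Let $h=m-2$, $p=48\epsilon$ and $d=\lfloor\kappa_0/(67\epsilon)\rfloor\ge1$. The opening is $(0,0)$.

The base model draws a latent flag that equals 1 with probability $p$. If the flag is 0, then $z_1=z_2=\bot$. Otherwise $z_1=X$ and $z_2=Y$ are independent and uniform on $\Omega^d$. The true environment differs only in conditioning $Y$ on $\chi(X_j,Y_j)=1$ for all $j$. Both marginals remain uniform, and $\kappa=2pd\ln2\le\kappa_0$.

Let $Q'$ be $\epsilon$-accurate, with latent set $S'$, and let $E=\{z_1\ne\bot\}$. A deterministic $m$-bit controller can decide each of the events

$$E\cap\{X\in D\},\qquad E\cap\{Y\in D\},\qquad E\cap\{\chi(X_j,Y_j)=1\},$$

where $D\subseteq\Omega^d$ and $j\le d$. The last event needs $2^{m-1}+1$ nodes. For each such $F$, Lemma A.1 applied to $F$ and $E$ gives

$$|Q'(F\mid E)-P(F\mid E)|\le\frac{|Q'(F)-P(F)|+|Q'(E)-p|}p\le\frac1{12}.$$

Work under $Q'(\cdot\mid E)$. The variables $X$ and $Y$ are independent given the model's first latent state $s_1$, and each is within total variation $1/12$ of uniform. Apply maximal couplings to $X$ and $Y$ separately, with fresh randomness. This gives uniform $\tilde X,\tilde Y$ that are independent given $s_1$, each differing from its original with probability at most $1/12$.

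Thus $\chi(\tilde X_j,\tilde Y_j)=1$ with probability at least $3/4$. Apply Lemma A.2 given $s_1$, average, and sum over $j$:

$$\frac d2\le\frac{31}{m-1}\sum_j\big[I(s_1;\tilde X_j)+I(s_1;\tilde Y_j)\big]\le\frac{62\ln|S'|}{m-1}.$$

The last step uses the independence of the coordinates of $\tilde X$, and likewise of $\tilde Y$. Hence $\ln|S'|\ge d(m-1)/124$, which proves (a).

**Part (b).** Let $R=\lfloor\kappa_0/(2\ln2)\rfloor\ge1$, and let $\ell$ be the largest odd integer at most $1/(512\epsilon^2)$. The opening plays 0 and then a uniform index $J\in[m\ell]$.

The first observation is a uniform matrix $X\in\{\pm1\}^{R\times m\ell}$. In the true environment, the second observation $Y$ is column $J$ of $X$. The base model has one latent state and draws $Y$ uniformly. Thus $\kappa=2R\ln2\le\kappa_0$.

Split the columns into $m$ groups of size $\ell$. Fix a row $b$ and signs $v\in\{\pm1\}^{m\ell}$. An $m$-bit controller can store, for each group, the majority of the values $v_jX_{bj}$ in that group. It can then decide the event $F_{b,v}$ that the stored majority for the group of $J$ equals $v_JY_b$. Averaging over uniform $v$ gives, for every $(X,J,Y)$,

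$$\mathbb E_v\mathbf 1_{F_{b,v}}=\frac{1+c_\ell X_{bJ}Y_b}2,\qquad c_\ell=2^{-(\ell-1)}\binom{\ell-1}{(\ell-1)/2}\ge\frac1{\sqrt{2\ell}}.$$

Under $P$, $X_{bJ}Y_b=1$. Lemma A.1 therefore gives

$$Q'(Y_b\ne X_{bJ})\le2\epsilon/c_\ell\le1/8.$$

Applied to the events $\{X\in D\}$, the lemma also shows that $X$ is within total variation $2\epsilon\le1/8$ of uniform. Couple it to a uniform $\tilde X$ as before.

In $Q'$, the index $J$ is independent of $(s_1,\tilde X)$, and $Y$ is generated from $(s_1,J)$ alone. Hence the entries of $\tilde X$ can be guessed from $s_1$ with average error at most $1/4$. By Fano's inequality and the concavity of the binary entropy $h_2$, measured in bits,

$$\log|S'|\ge Rm\ell\,\big(1-h_2(1/4)\big).\tag{9}$$

This proves (b). $\blacksquare$

#### A.2.5 Proof of Proposition 5.4

Use binary actions and the uniform behavior policy. The first observation is a uniform string $X\in\{\pm1\}^{2^{H-2}}$. The next $H-2$ actions spell an index $j$, and the observation at step $H-1$ is $Y=X_j$. The base model has one latent state and draws $Y$ uniformly. Then $H\mathcal I=\ln2$, and every policy has latent–action concentrability at most 2.

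For each $j$, a deterministic one-bit controller can open with action 0, store $X_j$, spell $j$, and decide whether $Y=X_j$. By Lemma A.1, a $1/48$-accurate model has $Y\ne X_j$ with probability at most $1/24$ under this opening. Its law of $X$ is also within $1/24$ of uniform. The argument for (9) gives $\log|S'|\ge2^{H-2}\big(1-h_2(1/4)\big)$. $\blacksquare$
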